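\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A One-Quarter Limit on Stable Coverage in Dense Cournot Markets for Scarce Shared Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two service providers (SPs) that share a narrow band may both abandon the area where their coverage overlaps. We ask what becomes of this effect when there are many SPs and every location lies in an overlap. We study Cournot competition with linear demand and latency on a uniformly populated territory, where SPs have equal footprints at arbitrary positions. For circular, square and hexagonal footprints, we prove that in the limit of dense deployment and scarce bandwidth, every stable equilibrium leaves at least three quarters of the territory with no service. The constant is sharp for squares and hexagons. The reason is that stability forces the served region, up to a small error, to contain no two points exactly one interference range apart. For dense deployments we also find the exact bandwidth below which uniform service breaks down.
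\end{abstract}

\section{Introduction}
One aim of opening a band to many service providers (SPs) is to bring service to more places. Whether this happens depends on how the SPs compete. Market models of shared spectrum, such as \cite{nguyen,berry}, usually let every SP reach every customer, and so cannot say \emph{where} service is offered.

Mu, Xie, Kadota and Berry \cite{mu} added geography to these models. They considered two SPs whose access points (APs) have partially overlapping footprints. They showed that with little bandwidth neither SP serves the overlap, and they raised the issue of fairness to the customers living there. In their market the overlap is a special place, since it alone is exposed to both APs. In a dense deployment no place is special. Every location is reached by many competitors, and there is no sheltered area to retreat to. It is natural to expect that service then spreads over the whole territory.

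This paper shows that the opposite happens. We keep the linear demand, latency and Cournot competition of \cite{mu}, and allow any number of SPs. They have equal footprints, placed arbitrarily on a uniformly populated torus. An equilibrium is called stable if it locally maximizes the potential of the game, which is necessary for stability under best responses. We obtain the following results.
\begin{itemize}[leftmargin=0.15in]
\item As the APs become dense and bandwidth becomes scarce, the fraction of the territory served at any stable equilibrium is asymptotically at most $1/4$ for square or hexagonal footprints, and at most $0.247$ for discs. For any symmetric convex footprint in dimension $d$, almost all subscribers live on separate islands that occupy at most a fraction $2^{-d}$. The error bounds do not depend on the size of the territory.
\item The fraction $2^{-d}$ is approached by stable equilibria whenever the footprint tiles space. In particular, $1/4$ is the exact limit for squares and hexagons.
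\item For dense deployments there is a sharp critical bandwidth. Above it the equilibrium is unique and serves every location. Below it, every stable equilibrium has vanishing take-up on a positive fraction of the territory.
\item For discs and tiles on a large territory, in the dense and scarce limit, the equilibria with the most subscribers serve a vanishing fraction of the area.
\end{itemize}
By contrast, if the footprints tile the territory without overlap, each SP is a monopolist and every location is served at every bandwidth. Adding SPs can thus reduce stable coverage from the whole territory to about a quarter or less.

The closest work on spectrum markets is \cite{mu}. Networked Cournot competition is studied in \cite{bimpikis}, where the equilibrium is unique. The links between stability, a potential and the lowest eigenvalue of a network are due to \cite{bramoulle}, and equilibria supported on separate cliques appear in \cite{chadha}. In physics, a negative Fourier mode of a repulsive interaction is known to cause clustering \cite{suto}, and ground states of a soft-core model are related to sphere packing \cite{aftalion}. Our last two results carry these ideas over to the market. Second variations are used in \cite{carrillo} to restrict the supports of local minimizers of smooth interaction energies. To our knowledge, the bound on the area served by \emph{every} stable equilibrium is new, as is its connection with the Moser--Erd\H{o}s problem on sets avoiding unit distance \cite{ambrus,bachoc}.

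\section{Market Model}
Fix a norm $\|\cdot\|$ on $\R^d$ with closed unit ball $U$, and let $B=U/2$. The territory is a torus $T=\R^d/\Gamma$, where every nonzero vector of the lattice $\Gamma$ has norm above $4$. We write $|\cdot|$ for area (volume). Customers are non-atomic and have density $1$. SP $i$ has an AP at $a_i\in T$ and covers the \emph{footprint} $a_i+B$. The deployment is \emph{$h$-dense} if every point is within distance $h$ of an AP. We always take $h\le1/4$.

A \emph{sub-market} $S$ consists of all points covered by a given set of SPs and by no others. Its size is $m^S=|S|$, and sub-markets of size zero are ignored. Two sub-markets \emph{conflict}, written $S\sim S'$, if some SP covers both. In particular $S\sim S$.

SP $i$ chooses a quantity $x_i^S\ge0$ in each sub-market that it covers. Let $X^S=\sum_ix_i^S$, $y_i=\sum_Sx_i^S$ and $Y=\sum_iy_i$. All SPs share a band of width $W$. The latency costs, service prices and revenues are
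\begin{align}
l^S&=\frac1W\sum_{S'\sim S}X^{S'},\\
p^S&=1-\frac{X^S}{m^S}-l^S,\qquad R_i=\sum_Sx_i^Sp^S .
\end{align}
For two SPs these are the formulas of \cite{mu}. Three comments are in order.
\begin{enumerate}
\item The constraint $X^S\le m^S$ can be omitted. If $X^S\ge m^S$, the price is negative, and an SP serving $S$ gains by withdrawing.
\item We view $l$, $p$ and the \emph{take-up} $\sigma=X^S/m^S$ as functions on $T$. The \emph{served region} is $\Omega=\{\sigma>0\}$, and the \emph{coverage} is $|\Omega|/|T|$.
\item Let $K(z,z')$ be $1$ if some AP covers both points, and $0$ otherwise. As an integral operator, $K$ gives $l=K\sigma/W$. An AP close to the midpoint of $z$ and $z'$ shows that
\begin{equation}
\mathbf 1_{\{\|z-z'\|\le1-2h\}}\le K(z,z')\le\mathbf 1_{\{\|z-z'\|\le1\}}.\label{eq:K}
\end{equation}
Thus the unit of length is the interference range, and $W$ measures bandwidth relative to the population of a unit area.
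\end{enumerate}

Define the quadratic form
\begin{multline}
Q(\x)=\sum_S\frac{W}{m^S}\Big[(X^S)^2+\sum_i(x_i^S)^2\Big]\\
+\sum_{S\sim S'}X^SX^{S'}+\sum_iy_i^2,\label{eq:Q}
\end{multline}
where the second sum is over ordered pairs. Write $Q(\cdot,\cdot)$ for its symmetric bilinear form, and let $\Phi=Y-Q/(2W)$. Then
\begin{equation}
\frac{\partial\Phi}{\partial x_i^S}=\frac{\partial R_i}{\partial x_i^S}=p^S-\frac{x_i^S}{m^S}-\frac{y_i}{W},\label{eq:mr}
\end{equation}
so $\Phi$ is a potential. Each $R_i$ is strictly concave in SP $i$'s quantities. The Nash equilibria are therefore the solutions of
\begin{equation}
x_i^S=m^S\,(p^S-y_i/W)^+ .\label{eq:foc}
\end{equation}
Multiplying (\ref{eq:mr}) by $x_i^S$ and summing shows that $\Phi=Y/2$ at every equilibrium.

We call an equilibrium \emph{stable} if it is a local maximizer of $\Phi$ on the nonnegative orthant. One exists, since $\Phi$ attains its maximum there. Any other equilibrium $\x$ is unstable under round-robin best responses. Indeed, there are starting points arbitrarily close to $\x$ with a larger potential, and from them the dynamics accumulate only at equilibria with a larger potential. Since $\Phi$ is quadratic, it takes finitely many values at equilibria, so these lie outside a fixed neighborhood of $\x$.

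\section{Main Results}
We first bound the coverage of all stable equilibria and show that the bound is sharp. We then find the bandwidth needed for uniform service, and finally examine the equilibria with the most subscribers.

\subsection{A Ceiling on Coverage}
Let $\mu$ be the supremum of the upper densities of measurable subsets of $\R^d$ having no two points at distance exactly $1$. For the Euclidean plane, $\mu\le0.247$ \cite[Theorem~1]{ambrus}. If $U$ tiles the plane by translations, then $\mu=1/4$, and if $U$ is a cube, then $\mu=2^{-d}$ \cite[Theorem~1, Proposition~2]{bachoc}.

\begin{theorem}[Coverage ceiling]\label{th:ceiling}
There are constants $C,\alpha>0$, depending only on the norm, such that the following holds for every territory, every $h$-dense deployment, every $W>0$ and every stable equilibrium.
\begin{enumerate}[label=(\alph*),leftmargin=0.25in]
\item The coverage satisfies
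\begin{equation}
|\Omega|/|T|\le\mu+C(W+h)^\alpha .
\end{equation}
\item Let $C(W^{1/(d+1)}+h^{d/(d+2)})\le\delta\le1/2$. The region $\Omega_\delta=\{\sigma\ge\delta W\}$ contains all but a share $C\delta$ of the subscribers. Apart from a set of area at most $C\delta|T|$, it is a union of islands with diameters below $1$ and mutual distances above $1$. Moreover,
\begin{equation}
|\Omega_\delta|/|T|\le2^{-d}+C\delta .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the idea. Stability makes $Q$ an inner product on changes in traffic. Adding a unit of traffic around a served location gives a vector of bounded length. Two such vectors are orthogonal if the locations are out of range, and have inner product at least $1$ if they are in range. Not every pattern of conflicts can be represented by such vectors. We show that two typical served locations at distance $1$ would generate a pattern that cannot.

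Put $n=(4h)^{-d}$.

\begin{lemma}\label{le:small}
Every point is covered by at least $n$ SPs. At every equilibrium, $p>0$ on $\Omega$, and
\[
p^S\le1/n,\qquad x_i^S\le m^S/n,\qquad y_i\le W/n .
\]
\end{lemma}
In a dense deployment, then, prices are low and no SP is large.
\begin{proof}
The ball of radius $1/4$ around $z$ is covered by balls of radius $h$ around APs that cover $z$. Comparing areas gives the first claim. By (\ref{eq:foc}), $p^S\le x_i^S/m^S+y_i/W$ for each SP covering $S$. Every subscriber of these SPs contributes to $l^S$. So if $p^S>0$, summing over them gives
\[
np^S\le X^S/m^S+l^S=1-p^S\le1 .
\]
The remaining claims follow from (\ref{eq:foc}).
\end{proof}

For a bounded function $f$ that vanishes outside $\Omega$, let $\bv_f$ have coordinates $(x_i^S/X^S)\int_Sf$ on served sub-markets, and zero elsewhere. This direction adds traffic $f$ and divides it according to market shares.

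\begin{lemma}\label{le:test}
At a stable equilibrium,
\begin{equation}
0\le Q(\bv_f)\le2W\!\int\! f^2+\int\! fKf+\Big(\int\!|f|\Big)^2.\label{eq:t1}
\end{equation}
If also $|f|\le1$ and $f$ vanishes outside $\{\sigma\ge\theta\}$, where $\theta>0$, then
\begin{equation}
Q(\bv_f)\le W\!\int\! f^2+\int\! fKf+\frac{2W}{n\theta}\int\!|f| .\label{eq:t2}
\end{equation}
\end{lemma}
The first bound holds even where a single SP serves very few customers. The second is better where take-up is not too low.
\begin{proof}
The direction $\bv_f$ changes only positive coordinates of $\x$. The gradient of $\Phi$ vanishes in these coordinates, and $\x\pm t\bv_f$ is feasible for small $t$. Hence $Q(\bv_f)\ge0$.

Now evaluate (\ref{eq:Q}) at $\bv_f$. The conflict sum equals $\int fKf$. Also $(\int_Sf)^2/m^S\le\int_Sf^2$, the squared shares in $S$ sum to at most the largest share, and $\sum_i|y_i(\bv_f)|\le\int|f|$. This gives (\ref{eq:t1}). Under the extra hypothesis, Lemma~\ref{le:small} bounds each relevant share by $1/(n\theta)$, and gives $|y_i(\bv_f)|\le y_i/\theta\le W/(n\theta)$. This gives (\ref{eq:t2}).
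\end{proof}

Fix a finite set $\mathcal E=-\mathcal E$ of unit vectors such that every unit vector is within $1/2$ of one of them. If $e\in\mathcal E$ is within $1/2$ of $w/\|w\|$ and $0\le t\le\|w\|$, the triangle inequality gives
\begin{equation}
\|w+te\|\ge\|w\|+\frac t2,\qquad\|w-te\|\le\|w\|-\frac t2 .\label{eq:shift}
\end{equation}

\begin{lemma}\label{le:prune}
Let $E\subset T$ be measurable, $0<\delta,r\le1/2$ and $\tau_1,\dots,\tau_J>0$. Put
\[
A=\{z:|E\cap(z+rU)|\ge\delta|rU|\}.
\]
Let $G$ be the set of $z\in E\cap A$ such that, for all $e\in\mathcal E$ and $j\le J$, we have $z+te\in A$ for some $t\in[\delta\tau_j,\tau_j]$. Then
\[
|E\setminus G|\le(2^d+J\,\#\mathcal E)\,\delta|T| .
\]
\end{lemma}
That is, a typical point of $E$ sees more of $E$ in each of these directions and at each of these scales.
\begin{proof}
Take a maximal subset of $E\setminus A$ with pairwise distances above $r$. It has at most $2^d|T|/|rU|$ points. The balls of radius $r$ around them cover $E\setminus A$, and each meets $E$ in area below $\delta|rU|$. So $|E\setminus A|\le2^d\delta|T|$.

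Fix $e$ and $\tau=\tau_j$, and let $Z$ be the set of points of $A$ that fail the condition for this pair. It is measurable because $A$ is compact. If $z+te$ and $z+t'e$ lie in $Z$ with $0\le t<t'\le\tau$, then $t'-t<\delta\tau$. Hence $\int_0^\tau\mathbf 1_Z(z+te)\,dt\le\delta\tau$ for every $z$. Integrating over $z$ gives $|Z|\le\delta|T|$.
\end{proof}

We apply this lemma with $E\subset\Omega$ and $r\ge h$. For $z\in A$, let $F=E\cap(z+rU)$ and $\bu_z=\bv_f$ with $f=\mathbf 1_F/|F|$. Call two points \emph{near} if their distance is at most $1-4r$, and \emph{far} if it is at least $1+4r$. All terms of (\ref{eq:Q}) have nonnegative coefficients and involve only conflicting sub-markets. So (\ref{eq:K}) gives
\begin{equation}
Q(\bu_z,\bu_{z'})\ \begin{cases}\ge1,&z,z'\text{ near},\\=0,&z,z'\text{ far}.\end{cases}\label{eq:gram}
\end{equation}
By Lemma~\ref{le:test}, $Q$ is positive semidefinite on the span of these vectors.

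\emph{Part (a)}: Let $k=1000$, $\alpha=1/(2kd+1)$ and $\delta=C_0(W+h)^\alpha$. We may assume $\delta\le1/2$, as otherwise the claim is trivial for $C\ge2C_0$. Take
\[
E=\Omega,\quad\tau_j=(\delta/2)^j\ \ (j\le2k),\quad r=\tau_{2k}/10 .
\]
Then $\delta r^d$ is a constant times $C_0^{1/\alpha}(W+h)$. For $C_0$ large we thus have $h\le r$ and, by (\ref{eq:t1}),
\begin{equation}
Q(\bu_z)\le2+\frac{2W}{\delta|rU|}\le2.05\qquad(z\in A).\label{eq:diag}
\end{equation}

Suppose that $z$ and $z+w$ lie in $G$, with $\|w\|=1$. Choose $e\in\mathcal E$ within $1/2$ of $w$. There are $t_j\in[\delta\tau_j,\tau_j]$ such that the points
\[
z_a=z+t_{2a-1}e,\qquad z'_b=z+w+t_{2b}e
\]
lie in $A$ for $1\le a,b\le k$. For $j<j'$ we have $t_j-t_{j'}\ge\tau_{j+1}\ge10r$. By (\ref{eq:shift}), $z_a$ and $z'_b$ are near if $a\le b$ and far if $a>b$.

This triangular pattern is excluded by the Hilbert matrix argument of \cite{kwapien}. Let
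\[
H_{ab}=\frac1{\pi(b-a+\frac12)}=-\mathrm i\int_0^1e^{2\pi\mathrm i(b-a+1/2)t}\,dt .
\]
The integral formula and Parseval's identity show that $H$ has operator norm at most $1$. Since $Q$ is positive semidefinite, (\ref{eq:diag}) gives
\[
\sum_{a,b}H_{ab}\,Q(\bu_{z_a},\bu_{z'_b})\le2.05\,k .
\]
By (\ref{eq:gram}), however, the left side is at least
\[
\frac1\pi\sum_{j=0}^{k-1}\frac{k-j}{j+\frac12}\ge\frac k\pi\big(\ln(2k+1)-1\big)>2.1\,k .
\]
This contradiction shows that the periodic lift of $G$ to $\R^d$ avoids distance $1$. Hence $|G|\le\mu|T|$, and Lemma~\ref{le:prune} gives (a).

\emph{Part (b)}: Take $E=\Omega_\delta$, $r=\delta/64$ and the single scale $\tau_1=1/4$. For $C$ large, the hypothesis on $\delta$ gives $h\le r$. By (\ref{eq:t2}) with $f=\mathbf 1_F$ and $\theta=\delta W$, it also gives
\[
Q(\bu_z)\le1+\frac{W+2/(n\delta)}{\delta|rU|}\le1.4\qquad(z\in A).
\]
It follows that no $z_0\in A$ is near two points $z_1,z_2\in A$ that are far from each other. Otherwise
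\[
Q(\bu_{z_1}+\bu_{z_2}-\sqrt2\,\bu_{z_0})\le5.6-4\sqrt2<0 .
\]

Suppose that $z,z'\in G$ are neither near nor far. Choose $e\in\mathcal E$ within $1/2$ of the direction from $z$ to $z'$. There are $t,t'\in[16r,1/4]$ with $z'-te$ and $z'+t'e$ in $A$. By (\ref{eq:shift}), the first point is near $z$ and the second is far from $z$. They are also near each other, which we have just excluded.

So any two points of $G$ are near or far, and nearness is an equivalence relation on $G$. Its classes are the islands. Let $I$ be the closure of one of them, lifted to $\R^d$. Since $(I-I)/2\subset B$, the Brunn--Minkowski inequality gives $|I|\le|B|$, and then
\[
|I+B|^{1/d}\ge|I|^{1/d}+|B|^{1/d}\ge2|I|^{1/d}.
\]
(This step follows \cite{keleti}.) The sets $I+B$ embed disjointly in $T$, so $|G|\le2^{-d}|T|$. Lemma~\ref{le:prune} now bounds $|\Omega_\delta|$.

Finally, $\sigma+l=1-p\ge1/2$ by Lemma~\ref{le:small}. Integrating gives $Y(1+|U|/W)\ge|T|/2$, where $W\le1$. At most $\delta W|T|$ subscribers live outside $\Omega_\delta$, which is a share of at most $2(1+|U|)\delta$.
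\end{proof}

\subsection{Sharpness of the Ceiling}
We call $B$ a \emph{tile} if it tiles $\R^d$ by lattice translations. Let $\gamma^*=1/2$ if $B$ is a tile, and $\gamma^*=1-1/\sqrt3$ if $B$ is a disc in the plane.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $B$ be a tile or a disc, and let $c=1/(6\cdot4^d|U|)$. For every $\gamma\in(0,\gamma^*)$ and $\eta\in(0,1/4]$, there are a territory and an $\eta$-dense deployment with the following property. For all sufficiently small $W$, some stable equilibrium has coverage within $\eta$ of $\gamma^d$ and satisfies $\sigma\ge cW$ on $\Omega$.
\end{theorem}

Thus Theorem~\ref{th:ceiling}(b) is sharp for every tile. For square and regular hexagonal footprints, the possible limits of stable coverage as $h,W\to0$ form exactly the interval $[0,1/4]$.

\begin{proof}
We build a periodic array of identical islands. It is arranged so that every location outside them is exposed to more than one island's worth of traffic.

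\emph{Geometry}: Let $s=1/(1-\gamma)$. If $B$ is a tile, let $V=sB$. If it is a disc, let $V$ be the regular hexagon of inradius $s/2$. In both cases $V$ tiles by a lattice $\Lambda$, and
\[
(s/2)U\subset V\subset\operatorname{int}U .
\]
Also, each $q\in\partial V$ lies in $V+v$ for some $v\in\Lambda$ with $\|v\|=s$.

Put $D=\gamma V$. Its diameter is below $1$, because $2\gamma<1$. For $0<\xi<1$, distinct $\Lambda$-translates of $(1-\xi)D$ are more than $1$ apart, because
\[
2(1-\xi)D+U\subset(2-2\xi\gamma)V\subset\operatorname{int}2V .
\]

Let $z\notin D+\Lambda$. After a translation, $z=\beta q$ with $q\in\partial V$ and $\gamma<\beta\le1$. Then $\|z-\gamma q\|<1$. With $v$ as above,
\[
z-\big(v+\gamma(q-v)\big)=(\beta-\gamma)(q-v)-(1-\beta)v
\]
has norm below $(1-\gamma)s=1$. So $z$ is at distance below $1$ from both $D$ and $D+v$. The open sets
\[
\{w\in\operatorname{int}D:\|w+v'-z\|<1\},\qquad v'\in\Lambda,
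\]
cover the connected set $\operatorname{int}D$, and at least two are nonempty. Hence two of them intersect.

Fix $\epsilon>0$ with $5\epsilon\le\eta$ and $\operatorname{diam}D+5\epsilon<1$. By compactness there is $\xi\in(0,\epsilon]$ with $V\subset(1-\xi)U$ and the following property.

$(*)$ If $z$ is at distance at least $\epsilon$ from $D+\Lambda$, then some ball of radius $\xi$ inside $(1-\xi)D$ has two $\Lambda$-translates lying within distance $1-\xi$ of $z$.

\emph{Deployment}: Take $T=\R^d/10\Lambda$, and work with periodic configurations in $\R^d$. Choose an integer $M$ with $4/M\le\xi$ and $(4/M)^d<c|\xi U|$, and place APs on $\Lambda/M$. This deployment is $1/M$-dense. Its sub-markets have diameter at most $2/M$. Indeed, if $z'=z+te$ with $\|e\|=1$ and $2/M<t\le1$, an AP within $1/M$ of $z-(1-t)e/2$ covers $z$ but not $z'$.

Let $\mathcal N$ be the family of sub-markets contained in $D+2\epsilon U$. Any two of them conflict. Start from those meeting $(1-\xi)D$, and enlarge this family to a maximal $\mathcal J\subset\mathcal N$ such that no member of $\mathcal J$ conflicts with a member of $\mathcal J+v$ for $0\ne v\in\Lambda$. The translates of $\mathcal J$ are the islands.

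Let $S$ be a sub-market outside the islands. As $V\subset(1-\xi)U$, it conflicts with at least one translate of every member of $\mathcal J$. We claim that it conflicts with two translates of some member. If $S$ has a point at distance at least $\epsilon$ from $D+\Lambda$, this follows from $(*)$, and such members have total area at least $|\xi U|$. Otherwise we may assume $S\in\mathcal N$. It does not conflict with its own translates, since nonzero vectors of $\Lambda$ have norm at least $s>1$. By maximality, $S\sim S'+v$ for some $S'\in\mathcal J$ and $v\neq0$. Also $S\sim S'$, which proves the claim.

Now delete the APs that cover no part of an island but lie within $1/2+\epsilon$ of $D+\Lambda$. This changes no conflict with an island. By the claim, it merges no outside sub-market with a member of an island. Moving a deleted position by $4\epsilon$ toward $D+\Lambda$ and taking the closest point of $\Lambda/M$ gives an AP that covers part of an island. So the remaining deployment is $5\epsilon$-dense.

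\emph{Equilibrium}: First allow service only on the islands. No SP covers two of them, so the game splits into identical copies. On one island the conflict sum in (\ref{eq:Q}) is a square. Hence $\Phi$ is strictly concave there and has a unique maximizer, which we use on every island.

Let $N_0$ be the number of SPs covering part of an island. Then $N_0\le M^d$, and each member of the island is covered by at least $(M/4)^d$ SPs. Let $l<1$ be the common latency on the island, and put $\lambda_i=1-l-y_i/W$. The first-order conditions are
\begin{equation}
\lambda_i\le(X^S+x_i^S)/m^S,\ \text{ with equality if }x_i^S>0 .\label{eq:lam}
\end{equation}
Since $X^S<W$, we get $0<\lambda_i\le2W/m_0$, where $m_0$ is the least size of a member of $\mathcal J$. Together with $l=\sum_iy_i/W$, this shows that $1-l$ and every $y_i/W$ tend to $1/(N_0+1)$ as $W\to0$. In particular $y_i\ge W/(3M^d)$ for small $W$.

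Fix a member $S$ of the island, with take-up $\sigma^S$. By (\ref{eq:lam}), the SPs covering $S$ serve only sub-markets with take-up at most $2\sigma^S$. They have at least $W/(3\cdot4^d)$ subscribers in total, on an area of at most $|U|$. Hence $\sigma^S\ge cW$.

It remains to consider an SP $j$ covering an outside sub-market $S$. If $j$ covers part of an island, the claim gives $l^S\ge l+cm_0$. Its marginal revenue in $S$ is then at most $\lambda_j-cm_0$. Otherwise $S$ is at distance at least $\epsilon$ from $D+\Lambda$, and the marginal revenue is at most $1-l-c|\xi U|$. Both bounds are negative for small $W$, the second by the choice of $M$.

Thus $\Phi$ has strictly negative derivatives in all outside coordinates, and is maximal in the others. The profile is a strict local maximizer. Its coverage lies between $(1-\xi)^d\gamma^d$ and $|D+2\epsilon U|/|V|$, and both are within $\eta$ of $\gamma^d$ for small $\epsilon$.
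\end{proof}

\subsection{Bandwidth Needed for Uniform Service}
Let $\Gamma^*$ be the dual lattice of $\Gamma$, and define
\begin{equation}
W_T=-\inf_{\omega\in\Gamma^*}\int_U\cos(2\pi\omega\cdot z)\,dz\ \ge0 .\label{eq:WT}
\end{equation}

\begin{theorem}[Critical bandwidth]\label{th:threshold}
Fix $T$ and $W$, and consider any $h$-dense deployments with $h\to0$.
\begin{enumerate}[label=(\alph*),leftmargin=0.25in]
\item If $W>W_T$, then for small $h$ the equilibrium is unique and has coverage $1$. Its take-up tends uniformly to $\bar\sigma=W/(W+|U|)$.
\item If $W<W_T$, then at every stable equilibrium $\sigma<(4h)^{d/2}$ on a fraction of $T$ that is at least
\[
\frac{W_T-W}{W_T-W+|U|}-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K_0$ be convolution with $\mathbf 1_U$ on $T$. Its eigenvalues are the integrals in (\ref{eq:WT}). By (\ref{eq:K}), $K-K_0$ has norm $O(h)$ on both $L^2$ and $L^\infty$.

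\emph{Case $W>W_T$}: For any real vector $\x$, let $f=X^S/m^S$ on $S$. Then
\[
Q(\x)\ge\big(W-W_T-O(h)\big)\int f^2+\sum_{i,S}\frac{W(x_i^S)^2}{m^S}.
\]
So for small $h$ the potential is strictly concave and the equilibrium is unique.

Put $g=\sigma-\bar\sigma$. Since $0\le\sigma\le1$, we have, uniformly,
\begin{equation}
p=-g-K_0g/W+O(h).\label{eq:pg}
\end{equation}
Lemma~\ref{le:small} gives $p\sigma\ge0$ and $p\le1/n$, so $\int pg\ge-|T|/n$. Multiplying (\ref{eq:pg}) by $g$ and integrating yields $(1-W_T/W)\int g^2\le o(1)$. By Cauchy--Schwarz, $K_0g\to0$ uniformly, and therefore $p+g\to0$ uniformly. As $p\le1/n$, we obtain $\sigma\ge\bar\sigma-o(1)>0$ everywhere. Then $0<p\le1/n$ everywhere, and $g\to0$ uniformly.

\emph{Case $W<W_T$}: The integrals in (\ref{eq:WT}) tend to zero at infinity, so the infimum is attained at some $\omega$. Let $\theta=n^{-1/2}$ and $E=\{\sigma\ge\theta\}$. Apply Lemma~\ref{le:test} to $\mathbf 1_E\cos(2\pi\omega\cdot z)$ and $\mathbf 1_E\sin(2\pi\omega\cdot z)$, and add the two bounds (\ref{eq:t2}):
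\[
W|E|+\iint_{E\times E}K_0(z,z')\cos\big(2\pi\omega\cdot(z-z')\big)\ge-o(1).
\]
Over $E\times T$ the double integral would equal $-W_T|E|$. The part over $E\times(T\setminus E)$ has absolute value at most $|U||T\setminus E|$. Hence
\[
(W_T-W)|E|\le|U||T\setminus E|+o(1),
\]
which rearranges to (b).
\end{proof}

\subsection{Equilibria with the Most Subscribers}
Since $\Phi=Y/2$ at equilibrium, the equilibria with the most subscribers are the global maximizers of $\Phi$. In particular they are stable. Let $\Delta$ be the greatest packing density of translates of $B$. It is $1$ for a tile and $\pi/\sqrt{12}$ for a disc.

\begin{theorem}[Largest equilibria]\label{th:largest}
Let $B$ be a tile or a disc and $T=\R^d/L\mathbb Z^d$. Let $L\to\infty$, $W\to0$ and $h\to0$, at any relative rates. At the equilibria with the most subscribers,
\[
\frac{Y}{W|T|}\to\frac{\Delta}{|B|}\qquad\text{and}\qquad\frac{|\Omega|}{|T|}\to0 .
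\]
\end{theorem}

\begin{proof}
Let $r\to0$ so slowly that $W/r^d\to0$. Dilating a densest packing gives $P=(1-o(1))\Delta|T|/|B|$ points in $T$ at mutual distances at least $1+3r$. Spread $W$ subscribers evenly over the ball of radius $r$ around each point, and split those in each sub-market equally among its SPs. No SP reaches two balls, so $y_i\le W/n$ and
\[
Q\le PW^2\big(1+2W/|rU|+1/n\big).
\]
Hence the largest equilibria have $Y=2\max\Phi\ge(1-o(1))PW$.

For the converse we use Mat\'ern's thinning \cite{matern}. Draw an infinite sequence of independent points with density $\sigma/Y$, and keep each point that conflicts with no earlier draw. A draw conflicts with $z$ with probability $Wl(z)/Y$. Summing a geometric series, the kept points have intensity $\rho=\sigma/(Wl)$ on $\Omega$, and zero elsewhere. Since $l<1$ on $\Omega$, we have $\rho\ge\sigma/W$.

The kept points are more than $1-2h$ apart, so there are at most $P'=(1-2h)^{-d}\Delta|T|/|B|$ of them. Thus $Y/W\le\int\rho\le P'$. This proves the first limit, and shows that $\int(\rho-\sigma/W)=o(|T|)$. Let $\nu(z)$ count the kept points that conflict with $z$. Its mean is $l+K(\rho-\sigma/W)$, so
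\begin{equation}
\int_\Omega\mathbb E\,\nu\le|\Omega|+o(|T|).\label{eq:nu}
\end{equation}

By Markov's inequality, with probability $1-o(1)$ there are $(1-o(1))P'$ kept points. After dilation by $1/(1-2h)$, they are the centers of a packing of density $\Delta-o(1)$. We claim that in such a packing, all but a fraction $o(1)$ of locations are at distance below $1$ from at least two centers. Fix $\epsilon>0$ and discard the locations within $\epsilon$ of a center, which form a fraction $O(\epsilon^d)$.

\emph{Tiles}: If a remaining location $z$ has at most one such center, then $z+B$ contains an uncovered area bounded below in terms of $\epsilon$. The total uncovered area is $o(|T|)$. By Fubini's theorem, these locations have area $o(|T|)$.

\emph{Discs}: In a packing of discs of diameter $1$, every Voronoi cell has area at least $\sqrt3/2$, with equality only for the circumscribed regular hexagon \cite{toth}. So cells of area $\sqrt3/2+o(1)$ fill all but $o(|T|)$ of the territory. By compactness, the center of such a cell has six neighbors within $o(1)$ of the hexagonal positions. In the regular hexagon, a point at distance $t\in[\epsilon,1/\sqrt3]$ from the center has squared distance at most $1+t^2-\sqrt3\,t<1$ from some neighbor. This margin survives the $o(1)$ perturbation.

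Letting $\epsilon\to0$ proves the claim. So the left side of (\ref{eq:nu}) is at least $2|\Omega|-o(|T|)$, and $|\Omega|=o(|T|)$.
\end{proof}

\section{Numerical Results}

\subsection{A Finite Example}
The effect does not need an extreme limit. Place an even number $N\ge10$ of APs on a ring at spacing $1/2$, with footprints of length $1$. All sub-markets have size $1/2$ and are covered by two SPs. The conflict matrix has least eigenvalue $-1$, and $\sum_i(x_i^S)^2\ge(X^S)^2/2$. So $Q$ is positive definite for $W>1/3$. The equilibrium is then unique and, by symmetry, serves the whole ring.

For $W<1/3$, adding and removing traffic in alternate sub-markets, split equally between their two SPs, makes $Q$ negative. The symmetric equilibrium is therefore unstable. Now serve only every other sub-market, with $X^S=2W/(6W+3)$ split equally. This satisfies (\ref{eq:foc}) in the served sub-markets. In the empty ones, the marginal revenue is $(6W-2)/(6W+3)<0$. This is a stable equilibrium with coverage exactly $1/2$, the ceiling for $d=1$.

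\subsection{Common Footprints}
Table~\ref{tab} evaluates the results. The first column of numbers is the limit of $W_T/|B|$ for $T=\R^d/L\mathbb Z^d$ as $L\to\infty$. It follows from $\min(\sin t)/t\approx-0.2172$ and $\min2J_1(t)/t\approx-0.1323$, where $J_1$ is the Bessel function. For discs, uniform service thus needs a bandwidth of about $53\%$ of the population of one footprint.

\begin{table}[h]
\centering
\caption{Limiting values for dense deployments.}\label{tab}
\begin{tabular}{lccc}
\hline
Footprint&Critical&Largest stable&Subscriber\\
&$W/|B|$&coverage, $W\to0$&gain, $W\to0$\\
\hline
Interval&$0.434$&$1/2$&$2$\\
Square&$0.869$&$1/4$&$4$\\
Disc&$0.529$&in $[0.178,\,0.247]$&$3.63$\\
\hline
\end{tabular}
\end{table}

The last column is $2^d\Delta$. It compares the equilibria of Theorem~\ref{th:largest} with the uniform take-up $\bar\sigma$, at which the price is zero. Empty areas act as guard zones that let the band be reused. With scarce bandwidth, counting subscribers and measuring coverage can therefore rank outcomes in opposite ways.

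\section{Conclusions}
We studied a linear Cournot market in which many SPs with equal footprints share one band. The abandoned overlap found in \cite{mu} turns out to be the first case of a general limit. With dense APs and scarce bandwidth, stable competition serves asymptotically at most a quarter of a planar territory for circular, square and hexagonal footprints. Further entry does not lift this ceiling, whereas bandwidth above an explicit threshold restores service everywhere.

Some questions remain. We have not determined the exact limit for discs, and the exponent $\alpha$ in Theorem~\ref{th:ceiling}(a) is very small. The proofs also rely on linear latency and a sharp interference range. It would be useful to know how much of the ceiling survives when interference decays gradually.

\end{document}
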